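# Sample-Optimal State Tomography in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the running time of tomography with entangled measurements. For every $w$ larger than the matrix multiplication exponent $\omega$, we give a circuit that learns any $d$-dimensional state to trace distance $\varepsilon$ from $O(d^2/\varepsilon^2)$ copies using $\widetilde O(d^2/\varepsilon^2+d^w/\varepsilon)$ gates, including classical postprocessing. The number of copies is optimal. The number of gates is optimal up to logarithmic factors when $\varepsilon\le d^{-0.372}$. The whole computation is polynomially shorter than the $d^3/\varepsilon^2$ steps that a single-copy protocol needs to read its input. Conversely, tomography is at least as hard as approximating a matrix product in trace norm.

The main ingredient is a mass production theorem: an arbitrary $d$-dimensional unitary can be applied to $d^2$ registers, in any joint state, with $\widetilde O(d^w)$ gates in total. We combine it with a sample-optimal estimator that couples every copy to one Gaussian random matrix. Neither part uses the Schur transform.

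## 1 Introduction

State tomography asks for a classical description of an unknown $d$-dimensional state, given independent copies of it. Its cost in copies is now understood. Trace distance $\varepsilon$ takes $\Theta(d^2/\varepsilon^2)$ copies with unrestricted measurements [HHJ+16, OW16] and $\Theta(d^3/\varepsilon^2)$ with single-copy measurements [GKKT20, CHL+23]. Following [CLL24, PSW26], Keskin, Luo, Majid, and Radzihovsky [KLMR26] settled the range between them. If each measurement acts on at most $k$ copies, the copy complexity for small $\varepsilon$ is

$$\Theta\left(\max\left\{\frac{d^3}{\sqrt k\,\varepsilon^2},\ \frac{d^2}{\varepsilon^2}\right\}\right).\tag{1}$$

The full saving of a factor $d$ therefore requires joint measurements on about $d^2$ copies. These results treat such a measurement as free, although an overhead of $d$ gates per copy would cancel the saving. Pelecanos, Spilecki, Tang, and Wright [PSTW25] gave the first sample-optimal algorithm whose running time is polynomial in the number of copies. That bound leaves the following question open.

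> *Do entangled measurements make tomography faster, and how fast can sample-optimal tomography be?*

### 1.1 Our Results

We show that entangled measurements give a polynomial speedup in total running time, and we determine that time up to logarithmic factors at high accuracy.

**Definition 1.1 (Circuits).** A circuit consists of one- and two-qubit gates and single-qubit measurements, with ancillas initialized to $|0\rangle$. Measurements and classical operations count as gates. No quantum random access memory is assumed. Register dimensions are padded to powers of two.

**Problem 1.2 (Tomography).** Given copies of an arbitrary state $\rho$ on $\mathbb C^d$, output the entries of a state $\widehat\rho$ such that $\frac12\|\widehat\rho-\rho\|_1\le\varepsilon$ with probability at least $2/3$.

Throughout, $w$ is any constant with $\omega<w\le3$. The notation $\widetilde O$ hides a polynomial, depending on $w$, in the logarithms of the dimensions, the number of registers, and the inverse errors. It is known that $\omega<2.372$ [ADV+25], and a recent preprint gives $\omega\le9/4$ [OAI26a].

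**Theorem 1.3 (Tomography in matrix multiplication time).** *For every $d\ge2$ and $0<\varepsilon\le1/2$, Problem 1.2 is solved by an explicit circuit that uses $O(d^2/\varepsilon^2)$ copies and*

$$\widetilde O\left(\frac{d^2}{\varepsilon^2}+\frac{d^w}{\varepsilon}\right)$$

*gates.*

Comparing this with (1) gives two unconditional conclusions.

**Corollary 1.4 (Optimal time and speedup).** *Let $\varepsilon$ be at most a sufficiently small absolute constant.*

1. *If $\varepsilon\le d^{2-w}$, the gate complexity of tomography is $d^2/\varepsilon^2$ up to logarithmic factors.*
2. *For fixed $\varepsilon$ and any constant $a<6-2\omega$, tomography can be done polynomially faster than by every adaptive protocol that measures at most $d^a$ copies at a time. This includes $a=1.25$.*

At constant accuracy we do not prove that $d^\omega$ is optimal. However, a faster algorithm would also give a faster way to approximate matrix products.

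**Proposition 1.5 (Matrix products from tomography).** *Suppose Problem 1.2 in dimension $2d$ can be solved with $g$ gates. Given $M_1\in\mathbb C^{d\times m}$ and $M_2\in\mathbb C^{m\times d}$ with entries of polylogarithmic length, one can then approximate $M_1M_2$ to trace norm error $3\varepsilon\|M_1\|_F\|M_2\|_F$, with probability $0.6$, using $\widetilde O(g+dm)$ gates.*

For two unitaries this is relative error $3\varepsilon$. We know of no classical or quantum algorithm for that task with exponent below $\omega$.

The computational core of Theorem 1.3 is a result about general unitaries.

**Definition 1.6 (Producers).** A $(d,n)$-*producer* with error $\delta$ is a unitary circuit with a control register holding the entries of a unitary $U$ on $\mathbb C^d$, to $\operatorname{polylog}(dn/\delta)$ bits. For every $U$ and every unit vector $\psi\in(\mathbb C^d)^{\otimes n}$, it maps $\psi\otimes|0\rangle$ to within $\delta$ of $U^{\otimes n}\psi\otimes|0\rangle$.

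The description is used only as a control, so it may be in superposition.

**Theorem 1.7 (Mass production).** *There are $(d,n)$-producers with $\widetilde O(d^w+nd^{w-2})$ gates. Under the promise $\|U-I\|\le\nu$, there are producers with $\widetilde O(n+d^w+\nu nd^{w-2})$ gates.*

These results are asymptotic. We have not optimized the powers of the logarithms, which are very large.

**Organization.** Section 2 outlines the argument, Section 3 discusses earlier work, and Section 4 collects the tools. Section 5 derives the tomography results from an error bound and Theorem 1.7. Section 6 proves the error bound. Section 7 reduces Theorem 1.7 to a compression theorem, which is proved in Section 8.

## 2 Technical Overview

### 2.1 The Main Theorem from Two Ingredients

We hold a Gaussian Hermitian matrix $X$ in superposition in $d^2$ oscillators, called the *pointer*. We apply the same unitary $U(X)\approx I+2ihX$ to all $n$ copies and measure the momentum matrix $P$ of the pointer. Each copy pushes $P$ approximately in the direction of $\rho$. For $h=d/(2\sqrt n)$, a multiple of $P$ has expected trace norm error at most $4d/\sqrt n$.

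The expensive operation is $U(X)^{\otimes n}$. Since $\|U(X)-I\|=O(\varepsilon)$ with high probability, Theorem 1.7 implements it within the claimed bound.

### 2.2 Mass Production from Symmetric Blocks

A symmetric state of $t$ registers describes $t$ bosons in $d$ modes. In the position representation of those modes, $U^{\otimes t}$ costs a constant number of matrix–vector products, however large $t$ is.

A general state can be made symmetric by attaching a *color* register $\mathbb C^r$ to each data register and shuffling coherently. This only permutes the data, so it commutes with $U^{\otimes t}$ and can be undone afterwards. If $d^2$ registers are grouped into symmetric blocks of size $t$, they occupy a $d\times(d^2r/t)$ array of modes. Fast matrix multiplication then handles all columns together.

The obvious construction has $r=t$. We obtain $r=\widetilde O(\sqrt t)$, so the array is nearly square when $t=d^{2-2\gamma}$. Reducing the number of colors itself uses mass production, but only in dimension about $d^{1-\gamma}$. Each producer can therefore be used to build a better one.

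### 2.3 Halving the Number of Colors

We merge blocks four at a time and then halve the number of colors. Halving must commute with permutations, since otherwise it would destroy the symmetry.

We apply the pointer measurement to the color registers. Afterwards each register is slightly biased toward a subspace determined by $P$, and a collective rotation turns this into a biased bit. Repetition moves every register into half of the colors.

The bias must hold for entangled inputs whose Young diagrams have very long rows. We prove it by showing that, in large dimension, all other registers act on a given register through a rank-one perturbation. Long rows make this perturbation positive, which only helps. Long columns could cancel the bias, and an initial random shuffle excludes them.

## 3 Related Work

**Copy complexity and running time.** The upper bound in (1) is from [PSW26] and the lower bound is from [KLMR26]. Nayak and Zhou [NZ26] treat states of bounded rank. The polynomial-time algorithm of [PSTW25] uses the random purification channel of [TWZ25]. Nearly time-optimal tomography is known for pure states [GGH+26]. We are not aware of an earlier algorithm for general mixed states with running time $O(d^{3-c})$ for some $c>0$, with any number of copies.

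**Pointer measurements.** Joint measurement with Gaussian pointers goes back to Arthurs and Kelly [AK65]. Fourier readout of many parameters underlies gradient estimation [Jor05] and tomography from a state preparation unitary [ACGN23]. Sinha [Sin25] uses weak collective couplings for shadow tomography. Our estimator belongs to this family. Its analysis gives the optimal trace norm rate from copies alone, uniformly over all spectra.

**Mass production and unitary synthesis.** Kretschmer [Kre23] proved quantum mass production theorems for $d^{o(1)}$ copies. Sun [Sun26] implements $U^{\otimes n}$ with $\widetilde O(d^2+nd)$ gates. At $n=d^2$ this is $\widetilde O(d^3)$, and running Rosenthal's synthesis algorithm [Ros21] with shared table lookups gives $\widetilde O(d^{2.5})$. Theorem 1.7 improves both. The constant-error oracle synthesis theorem of [OAI26b] does not give an efficient construction of its oracle, so it does not provide such a gate bound. Nehoran, Slote, and Yuen [NSY26] synthesize one unitary with three quadratic phases. Lemma 7.2 is a many-particle form of that idea.

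**Colors and purification.** The scale $\sqrt t$ for the number of colors appears in quantum color coding [HHH05] and in the quasi-purification of [PSTW25]. Our contribution is a fast reversible procedure that reaches it up to logarithms. The limit in Section 8 uses the Fock space model of free probability [Voi91]. The treatment of unitaries close to the identity adapts the fractional query methods of [CGM+09, BCC+14].

## 4 Preliminaries

### 4.1 Matrices and Circuits

An unmarked norm is the operator norm or the Euclidean norm. For $R\times R$ matrices, $\operatorname{tr}=\operatorname{Tr}/R$. We write $M^{(j)}$ for $M$ acting on register $j$, and $(i\,j)$ for the swap of two registers. Any vector may include a reference system. An orthonormal basis $F_1,\dots,F_{R^2}$ of the Hermitian matrices satisfies

$$\sum_bF_b\otimes F_b=(1\,2),\qquad \sum_bF_bMF_b=\operatorname{Tr}(M)I.\tag{2}$$

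**Fact 4.1 (Arithmetic and routing).**

1. Products of $R\times R$ matrices can be computed to polylogarithmically many bits with $\widetilde O(R^w)$ gates [DDHK07]. The same bound follows for geometrically convergent power series and, by Newton iteration, for inverses of polynomially conditioned matrices.
2. A sorting network sorts $n$ registers by keys using $\widetilde O(n)$ comparisons and controlled swaps. With such networks, $n$ simultaneous coherent lookups in a table of size $m$ cost $\widetilde O(n+m)$ gates [BBG+13].

Classical computations inside a unitary circuit are performed reversibly and erased after use.

### 4.2 The Height of a State

For a set $E$ of registers, let $\mathrm{Alt}_E$ project onto their antisymmetric subspace. A vector on $t$ registers has *height at most $\ell$* if it is killed by $\mathrm{Alt}_E$ whenever $|E|=\ell+1$. The next fact follows from the branching rule and the spectrum of the Jucys–Murphy elements [OV96].

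**Fact 4.2.** The vectors of height at most $\ell$ form the sum of the $S_t$-isotypic components whose diagrams have at most $\ell$ rows. The projector onto them is central in the group algebra. If registers $1,\dots,t$ have height at most $\ell$ and register $0$ is arbitrary, then $\sum_{j=1}^t(0\,j)\succeq-\ell$.

### 4.3 Oscillators and Their Discretization

An oscillator has position $x$, momentum $p=-i\partial_x$, and annihilation operator $a=(x+ip)/\sqrt2$. Its states of fixed occupation number are the Hermite functions. We store it on the grid $\Delta\{-M/2,\dots,M/2-1\}$, where $\Delta=\sqrt{2\pi/M}$.

**Fact 4.3 (Occupation numbers [LCG24, Result 3]).** A state in $\mathrm{Sym}^t(\mathbb C^m)$ can be converted coherently to its occupation number representation, and back, with $\widetilde O(t+m)$ gates.

**Fact 4.4 (Hermite transform [JIS+25, Theorem 2]).** For all $K$ and $\delta$ there are a power of two $M$ with $K\le M\le\operatorname{poly}(K/\delta)$ and a circuit with $\operatorname{polylog}(K/\delta)$ gates that implements, to error $\delta$, the linear map

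$$|j\rangle\mapsto\sqrt\Delta\sum_y\psi_j(y)|y\rangle,\qquad 0\le j<K.$$

Here $\psi_j$ is the $j$th Hermite function and $y$ ranges over the grid.

For $m$ oscillators, let $(\mathcal C\psi)(y)$ be $\Delta^{-m/2}$ times the integral of $\psi$ over the cube of side $\Delta$ centered at the grid point $y$. Then $\mathcal C^\dagger$ embeds grid vectors isometrically as step functions. For one oscillator, $\mathcal C\psi$ differs from the vector of samples $\sqrt\Delta\,\psi(y)$ by at most $\Delta\|\psi'\|$. Thus Fact 4.4, with $K$ enlarged to make the grid fine, implements $\mathcal C$ on states of polynomially bounded occupation.

**Lemma 4.5 (Discretization).** *Let $\Psi_0$ be a unit vector of a finite system and $m$ oscillators, each with occupation at most $K$. Obtain $\Psi$ from it by a constant number of operations of two kinds: the Fourier transform $\mathcal F^{\pm1}$ on all oscillators, or multiplication by a smooth unitary-valued function with $\|\partial_bV(x)\|\le K(1+|x|)$. Obtain $\widetilde\Psi$ from $\mathcal C\Psi_0$ by the corresponding discrete Fourier transforms and grid restrictions. Then*

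$$\|\mathcal C^\dagger\widetilde\Psi-\Psi\|\le\operatorname{poly}(m,K)\,\Delta^{1/8}.$$

*Proof.* Put $\mathcal E(\psi)^2=\|\psi\|^2+\||x|\psi\|^2+\|\nabla\psi\|^2$. This is $\operatorname{poly}(m,K)$ throughout the continuous computation. The Poincaré inequality on each cube and Chebyshev's inequality outside the grid give

$$\|\psi-\mathcal C^\dagger\mathcal C\psi\|=O(\Delta)\,\mathcal E(\psi).$$

The derivative bound gives $\|\mathcal CV\psi-V\mathcal C\psi\|\le\operatorname{poly}(m,K)\Delta\,\mathcal E(\psi)$.

It remains to compare $\mathcal{CF}$ with $\mathcal F_M\mathcal C$, where $\mathcal F_M$ has entries $e^{-iyy'}/\sqrt M$. Take one oscillator and $\mathcal E(\psi)=1$. At a grid point $y$, the two maps integrate $\psi$ against $\sqrt{\Delta/2\pi}$ times

$$e^{-iyx}\,\frac{\sin(\Delta x/2)}{\Delta x/2}\qquad\text{and}\qquad e^{-iy[x]},$$

respectively. Here $[x]$ is the center of the cell containing $x$, and the second kernel is zero outside the cells. The kernels differ by $O(\min\{1,\Delta|x|+\Delta|y|\})$.

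Cauchy–Schwarz with weight $1+|x|$ shows that the outputs differ by $O(\Delta)$ at each point with $|y|\le\Delta^{-1/2}$. On these points together they differ by $O(\Delta^{1/4})$ in norm. The restriction of $\mathcal{CF}\psi$ to these points has norm at least $\|\psi\|-O(\Delta^{1/2})$. Both outputs have norm at most $\|\psi\|$, so both have norm $O(\Delta^{1/8})$ elsewhere.

This proves $\|(\mathcal{CF}-\mathcal F_M\mathcal C)\psi\|=O(\Delta^{1/8})\,\mathcal E(\psi)$. The inverse transform is the same. The bound extends to vector-valued functions by summing squares. Telescoping over oscillators and operations completes the proof. ∎

Logarithmically many qubits per oscillator therefore give any inverse polynomial accuracy.

### 4.4 The Matrix Pointer

A pointer in dimension $R$ consists of $R^2$ oscillators, initially in the vacuum $\Omega$. For $h>0$, set

$$X=\sqrt{\tfrac2R}\sum_bx_bF_b,\qquad P=\sqrt{\tfrac2R}\sum_bp_bF_b,\qquad A=(I-ihX)^{-1},\qquad U=2A-I.$$

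In the vacuum, $X$ and $P$ each have the GUE distribution, with $\mathbb EX^2=I$ and $\mathbb E\|X\|=O(1)$. The matrix $U=(I+ihX)A$ is unitary, and $\|A\|\le1$. We couple the pointer to $t$ registers by $W=U^{(1)}\cdots U^{(t)}$.

Since $\partial_bU=2ih\sqrt{2/R}\,AF_bA$ and $U^\dagger A=A^\dagger$, the coordinates $P_b=\sqrt{2/R}\,p_b$ satisfy

$$W^\dagger P_bW=P_b+\frac{4h}R\sum_{j=1}^t(A^\dagger F_bA)^{(j)}.\tag{3}$$

## 5 Proof of the Main Theorem

*Proof of Theorem 1.3.* Let $n=\lceil(160d/\varepsilon)^2\rceil$ and $h=d/(2\sqrt n)$. Couple a pointer in dimension $d$ to the $n$ copies, measure $P$, and set $G=dP/(4hn)$. By Theorem 6.1 and Markov's inequality, $\|G-\rho\|_1\le\varepsilon/4$ with probability at least $0.9$.

Discretize the pointer using Lemma 4.5. The outcome can then be coupled to an ideal outcome so that, except with probability $0.01$, the two values of $G$ differ by at most $\varepsilon/100$ in trace norm. Preparing the pointer, Fourier transforming it, and measuring it cost $\widetilde O(d^2)$ gates. Computing and erasing the entries of $U(X)$ cost $\widetilde O(d^w)$.

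For an absolute constant $C_0$, we have $\|X\|\le C_0$ except with probability $10^{-4}$. In that case $\|U-I\|\le2C_0h$. Apply $W$ using Theorem 1.7 with $\nu=2C_0h$ and error $0.01$. The branch violating the promise changes the final vector by at most $0.02$. The cost is

$$\widetilde O(n+d^w+hnd^{w-2})=\widetilde O(d^2/\varepsilon^2+d^w/\varepsilon).$$

With probability more than $2/3$, we now have $e:=\|G-\rho\|_1\le0.26\,\varepsilon$.

It remains to output a state. The negative part of $G$ has trace at most $e$, so its positive part satisfies $\|G_+/\operatorname{Tr}G_+-\rho\|_1\le4e$. Start from $S=G/2$ and repeat $S\leftarrow S(3I-S^2)/2$. After $O(\log(d/\varepsilon))$ steps, $G(I+S)/2$ approximates $G_+$ to any required inverse polynomial accuracy. Add a negligible multiple of $I$ to ensure positivity after rounding, and normalize. This costs $\widetilde O(d^w)$ gates and leaves trace distance less than $\varepsilon$. ∎

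*Proof of Corollary 1.4.* A circuit with $g$ gates touches at most $2g$ copies, so the lower bounds in (1) also bound running time. If $\varepsilon\le d^{2-w}$, then $d^w/\varepsilon\le d^2/\varepsilon^2$, which proves the first claim. For the second, choose $\omega<w<3-a/2$. ∎

*Proof of Proposition 1.5.* Normalize $M_1$ and $M_2$ to have Frobenius norm one, and set

$$M=\frac1{\sqrt2}\begin{pmatrix}M_1\\M_2^\dagger\end{pmatrix}.$$

The state $\sum_{ij}M_{ij}|i\rangle|j\rangle$ has marginal $MM^\dagger$, whose upper right block is $M_1M_2/2$. It can be prepared one qubit at a time, with logarithmically many lookups in a table of phases and partial sums of $|M_{ij}|^2$ [GR02]. By Fact 4.1, computing the table and preparing $2g$ copies cost $\widetilde O(g+dm)$ gates.

Run tomography on the marginals and return twice the upper right block. An off-diagonal block of a Hermitian matrix has at most half its trace norm, so the error is at most $2\varepsilon$. The stated constants absorb rounding. ∎

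## 6 The Error of the Pointer Estimator

**Theorem 6.1.** *Couple a pointer in dimension $d$ to $n$ copies of any state $\rho$ and measure $P$. Then*

$$\mathbb E\left\|\frac{d}{4hn}P-\rho\right\|_1\le\frac{d^2}{2hn}+\frac d{\sqrt n}+4h.$$

*For $h=d/(2\sqrt n)$, the right-hand side is $4d/\sqrt n$.*

Put $\kappa=4hn/d$, $\Xi=P-\kappa\rho$, and $Y=\frac2\pi\arctan\Xi$. The entries of $Y$ commute with each other, as do those of $A$ and $A^\dagger$. The two families do not commute, and the proof needs to reorder them. We write $\operatorname{Tr}_0$ for the trace over matrix indices, with pointer operators kept in the written order.

**Lemma 6.2 (Reordering).** *The operator matrix with entries $K_{lj}=\sum_k[Y_{kj},(A^\dagger)_{lk}]$ has norm at most $2h$.*

We first deduce the theorem.

*Proof of Theorem 6.1.* Let $\psi$ purify $\rho^{\otimes n}$ and let $\Psi=W(\Omega\otimes\psi)$. Write $Y_b$ and $\Xi_b$ for coordinates in the basis $F_b$. Since $|x|\le1+\frac2\pi x\arctan x$,

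$$\mathbb E\|\Xi\|_1\le d+\sum_b\langle Y_b\Psi,\Xi_b\Psi\rangle.\tag{4}$$

By (3), $W^\dagger\Xi_bW=N_b+\kappa\operatorname{Tr}F_b(A\rho A^\dagger-\rho)$, where

$$N_b=P_b+\frac\kappa n\sum_{j=1}^n\Big((A^\dagger F_bA)^{(j)}-\operatorname{Tr}(\rho A^\dagger F_bA)\Big).$$

We have $\sum_b\|P_b\Omega\|^2=d$. For fixed $X$, the summands over $j$ are independent and centered. Also $\sum_b(A^\dagger F_bA)^2\preceq dI$ by (2). Therefore

$$\Big(\sum_b\|N_b(\Omega\otimes\psi)\|^2\Big)^{1/2}\le\sqrt d+\kappa\sqrt{d/n}.$$

Since $\sum_bY_b^2\preceq d$, the terms $N_b$ contribute at most $d+\kappa d/\sqrt n$ to (4).

The remaining terms are scalar functions of $X$ and commute with $W$. Their contribution is $\kappa$ times the expectation in $\Psi$ of

$$\operatorname{Tr}_0(YA\rho A^\dagger)-\operatorname{Tr}_0(Y\rho)=\operatorname{Tr}_0\big((A^\dagger YA-Y+KA)\rho\big).$$

This is the expectation of $A^\dagger YA-Y+KA$ in the state $|\Psi\rangle\langle\Psi|\otimes\rho$. Lemma 6.2 gives $|\langle KA\rangle|\le2h$. The coupling does not change the law of $X$, and $\|Y\|\le1$, so

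$$|\langle A^\dagger YA-Y\rangle|\le2\langle(A-I)^\dagger(A-I)\rangle^{1/2}\le2h\,(\mathbb E\operatorname{Tr}\rho X^2)^{1/2}=2h.$$

Thus $\mathbb E\|\Xi\|_1\le2d+\kappa d/\sqrt n+4\kappa h$. Divide by $\kappa$. ∎

*Proof of Lemma 6.2.* We have

$$Y=\frac1\pi\int_{|s|\ge1}(\Xi-is)^{-1}\,ds,$$

as a strong limit of symmetric truncations. Fix $s$ and put $H=(\Xi-is)^{-1}$. By (2), $[X_{mn},P_{uv}]=\frac{2i}d\delta_{mv}\delta_{nu}$. The commutator formula for an inverse gives $[H_{kj},X_{mn}]=\frac{2i}dH_{kn}H_{mj}$. Applying it again to $A^\dagger=(I+ihX)^{-1}$ gives

$$\sum_k[H_{kj},(A^\dagger)_{lk}]=\frac{2h}d\sum_{k,m,n}(A^\dagger)_{lm}H_{mj}H_{kn}(A^\dagger)_{nk}=2h\,(A^\dagger H)_{lj}\,\frac{\operatorname{Tr}_0(HA^\dagger)}d.$$

The normalized partial trace is a contraction, so this operator matrix has norm at most $2h/s^2$. Integration gives $\|K\|\le4h/\pi$. ∎

## 7 Mass Production of Unitaries

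Call $\alpha$ *admissible* if there are $(d,n)$-producers with $\widetilde O((n+d^2)d^\alpha)$ gates for all $d$, $n$, and errors $\delta$. We must show that $w-2$ is admissible. The proof uses the next two statements.

**Proposition 7.1 (Forming symmetric blocks).** *Let $\alpha\ge w-2$ be admissible, let $n=d^2$, and let $t\le n$ be a power of four. There are $r=\widetilde O(\sqrt t)$ and a unitary circuit $\mathcal B$ with $\widetilde O(nt^{\alpha/2})$ gates that acts on the $n$ data registers only by controlled swaps. For every unit vector $\psi$, the vector $\mathcal B(\psi\otimes|0\rangle)$ is within $\delta$ of*

$$\big(\mathrm{Sym}^t(\mathbb C^d\otimes\mathbb C^r)\big)^{\otimes n/t}\otimes(\text{workspace}).\tag{5}$$

**Lemma 7.2 (Acting on symmetric blocks).** *For every $w'>\omega$, given a description of $U$, one can apply $U^{\otimes n}$ to the data in any unit vector of (5), to error $\delta$, with $\widetilde O(n+\lceil nr/(td)\rceil d^{w'})$ gates.*

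*Proof of Theorem 1.7.* The exponent $2$ is admissible: factor $U$ into $O(d^2)$ two-level rotations by Givens elimination and apply them to each register.

Fix $\omega<w'<w$ and put $\gamma=w-w'$. We claim that if $\alpha\ge w-2$ is admissible, then so is

$$\max\{(1-\gamma)\alpha,\ w-2\}.\tag{6}$$

It suffices to treat $n=d^2$. Other values follow by splitting into batches. To fill an incomplete batch, replace $U$ by $U\oplus I$ and put dummy registers in the second summand.

Choose a power of four $t\le d^2$ with $t=\Theta(d^{2(1-\gamma)})$. Apply $\mathcal B$, then Lemma 7.2, then $\mathcal B^\dagger$. Controlled swaps of data registers commute with $U^{\otimes n}$, so $\mathcal B^\dagger U^{\otimes n}\mathcal B=U^{\otimes n}$. The circuit is therefore a producer with error $O(\delta)$. Its size is

$$\widetilde O\big(d^2t^{\alpha/2}+d^{w'+1}/\sqrt t\big)=\widetilde O\big(d^{2+(1-\gamma)\alpha}+d^w\big).$$

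This proves (6). A constant number of iterations reaches $w-2$.

Now suppose $\|U-I\|\le\nu$. We may assume $0<\nu\le1/8$. Put $q=2\nu$ and $K=(1-q)(U-I)/q$. Then $\|K\|\le1/2$, so Fact 4.1 computes the unitary

$$V=\begin{pmatrix}K&\sqrt{I-KK^\dagger}\\ \sqrt{I-K^\dagger K}&-K^\dagger\end{pmatrix}.$$

Give each register a qubit for this dilation and a flag qubit. Rotate the flag by an angle $\theta$ with $\sin^2\theta=q$, apply $V$ controlled on the flag, and rotate the flag back. The block with both ancillas zero is $(1-q)I+qK=(1-q)U$.

Rotating a third ancilla reduces this block to $U/2$. Call the resulting unitary $\mathcal Q$, and let $\mathcal R$ reflect about the zero state of the three ancillas. By oblivious amplitude amplification [BCC+14], $-\mathcal Q\mathcal R\mathcal Q^\dagger\mathcal R\mathcal Q$ applies $U$ exactly and returns the ancillas to zero.

Only the six flag rotations change the flag. Hence, at every stage, the map from one input register to the branch with flag one has norm at most $6\theta$. Run the construction on all $n$ registers in parallel. For any joint input, the probability that at least $m$ flags equal one at a given stage is at most

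$$\binom nm(36\theta^2)^m.$$

This is at most $\delta^2$ for some $m=O(\nu n+\log(1/\delta))$. Implement each of the three controlled layers by sorting the flagged registers to the front, applying a $(4d,\min\{m,n\})$-producer for $I\oplus V^{\pm1}$, and undoing the sort. The error is $O(\delta)$ and the size is $\widetilde O(n+d^w+\nu nd^{w-2})$. ∎

*Proof of Lemma 7.2.* Let $y=(1,i)^{\mathsf T}/\sqrt2$ and define

$$O=U\otimes yy^\dagger+\overline U\otimes\overline y\,\overline y^\dagger,\qquad S=O\otimes|1\rangle\langle0|+O^{\mathsf T}\otimes|0\rangle\langle1|.$$

The matrix $O$ is real orthogonal. Thus $S$ is real, symmetric, and traceless, and $S^2=I$. It maps $v\otimes y\otimes|0\rangle$ to $Uv\otimes y\otimes|1\rangle$. Appending two fixed qubits to every register preserves symmetry, so it suffices to apply $S^{\otimes n}$.

Use Fact 4.3 to represent the blocks by a $4d\times(nr/t)$ array of oscillators, with position matrix $x$ and momentum matrix $p$. Apply

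$$e^{-\frac i2\operatorname{Tr}x^{\mathsf T}Sx}\;e^{-\frac i2\operatorname{Tr}p^{\mathsf T}Sp}\;e^{-\frac i2\operatorname{Tr}x^{\mathsf T}Sx}.\tag{7}$$

For one oscillator, the standard factorization of a quarter rotation reads

$$e^{-ix^2/2}e^{-ip^2/2}e^{-ix^2/2}=e^{-i\pi/4}(-i)^{a^\dagger a};$$

see [JIS+25, Theorem 3]. In a real eigenbasis of $S$, (7) applies this operator to the modes with eigenvalue $1$ and its inverse to those with eigenvalue $-1$. The constant phases cancel because $\operatorname{Tr}S=0$. Hence (7) equals $(-iS)^{\otimes n}$, which is the required operation up to a known phase.

Discretize using Fact 4.4 and Lemma 4.5. The occupations before and after (7) are at most $t$, so the encoding can be undone. Each phase in (7) is computed from one product of a $4d\times4d$ matrix with a $4d\times(nr/t)$ matrix. Splitting it into square products gives the gate count. ∎

It remains to construct $\mathcal B$. We first show that randomly chosen blocks have small height.

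**Lemma 7.3 (Height of a random block).** *In a permutation-invariant density operator on $n=d^2$ registers $\mathbb C^d$, any $t$ registers have height at least $m$ with probability at most $2^{-m}$, provided $m\ge6\sqrt t$.*

*Proof.* Write $\mathrm{Alt}_s$ for the antisymmetrizer on the first $s$ registers and $\pi_s$ for its expectation. For $1\le s<d$, invariance gives

$$\pi_{s+1}=\frac1{s+1}\Big\langle\mathrm{Alt}_s\Big(I-\frac1{n-s}\sum_{i\le s}\sum_{j>s}(i\,j)\Big)\mathrm{Alt}_s\Big\rangle.$$

Each inner sum is at least $-d$ by Fact 4.2, and $sd\le n-s$. Thus $\pi_{s+1}\le2\pi_s/(s+1)$. Since $\pi_s=0$ for $s>d$, we obtain $\pi_m\le2^m/m!$ for all $m$.

Consider $\sum_E\mathrm{Alt}_E$, summed over the $m$-element subsets of the block. It is central in the group algebra of $S_t$, so it is a scalar on each irreducible representation. If the diagram has at least $m$ rows, the ranges of the summands span a nonzero invariant subspace, hence the whole representation. Taking traces shows that the scalar is then at least one. The required probability is therefore at most

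$$\binom tm\frac{2^m}{m!}\le\left(\frac{2e^2t}{m^2}\right)^m\le2^{-m}.\qquad∎$$

*Proof of Proposition 7.1.* Let $\delta'$ be a small constant multiple of $\delta/n$. First shuffle the data by preparing long keys in uniform superposition and sorting by them. Keep the keys and the comparison record in the workspace. The reduced state of the data is then within $\delta'^2$ of a permutation-invariant state.

Choose a sufficiently large power of two $\lambda=O(\log(n/\delta))$. By Lemma 7.3, for each block of $s$ registers, the component of height greater than $\lambda\sqrt s$ has norm $O(\delta')$. Let $\Lambda$ be a value from Theorem 8.1 that works for error $\delta'$ and all block sizes up to $t$. Put $r_s=\Lambda\lambda\sqrt s$.

We form symmetric blocks of size $s$ with $r_s$ colors, for $s=1,4,16,\dots,t$. For $s=1$, append a color register in a fixed state.

To merge four blocks of size $s/4$, use Fact 4.3 to prepare the uniform superposition of words in $\{1,2,3,4\}^s$ in which all letters occur equally often. Move the $j$th register of block $a$, with its color, to the position of the $j$th occurrence of $a$. The permutation is a function of the word, so a sorting network performs it with $\widetilde O(s)$ gates and leaves no other record. Regard each letter as part of the color. The resulting block is symmetric and has $4r_{s/4}=2r_s$ colors. Apply Theorem 8.1 to its color registers, with $\ell=\lambda\sqrt s$.

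To bound the error, insert before each halving step the projector onto height at most $\ell$ for the block's data registers. Replace the halving circuit by its contraction $\mathcal K$. On a jointly symmetric vector, a permutation of the colors acts as the inverse permutation of the data. Hence the colors also have height at most $\ell$, and the replacement costs at most $\delta'$. Both the projector and $\mathcal K$ preserve joint symmetry, so the modified process ends in (5).

Each inserted projector commutes with everything done between the shuffle and its insertion. Indeed, on the data those operations are linear combinations of permutations that preserve the block. The projector therefore removes a vector of norm $O(\delta')$. There are fewer than $n$ merges, so the total error is at most $\delta$.

One merge costs $\widetilde O(s^{1+\alpha/2}+s^{w/2})=\widetilde O(s^{1+\alpha/2})$. Summing over blocks and levels gives $\widetilde O(nt^{\alpha/2})$. ∎

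## 8 Halving the Number of Colors

**Theorem 8.1 (Halving).** *For all $t$ and $\delta$ there is a power of two $\Lambda=\operatorname{polylog}(t/\delta)$ with the following property. If $\ell\ge\sqrt t$ and $R\ge\Lambda\ell$, there is a contraction*

$$\mathcal K:(\mathbb C^R)^{\otimes t}\to(\mathbb C^{R/2})^{\otimes t}\otimes(\text{workspace})$$

*that commutes with permutations of the $t$ registers. A circuit with $\widetilde O(1)$ calls to $(2R,t)$-producers and $\widetilde O(t+R^w)$ other gates agrees with $\mathcal K$, to error $\delta$, on all unit vectors of height at most $\ell$.*

The circuit repeats the following step.

**Lemma 8.2 (One biased bit).** *There are absolute constants $\beta,\zeta>0$ with the following property. Suppose $t\le\zeta R^2$ registers $\mathbb C^R$ have height at most $\zeta R$. Two operations of the form $V^{\otimes t}$, controlled by fresh ancillas, can make the first qubit of each register zero with probability at least $\frac12+\beta$. The unitaries $V$ and the ancilla operations do not depend on the input or on the number of registers. Outside the two tensor powers, the procedure uses $\widetilde O(R^w)$ gates.*

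*Proof of Theorem 8.1.* Enlarge each register to $\mathbb C^R\oplus\mathbb C^R$. Call the first summand active and the second the reserve. Initially all registers are active. Assume for now that the producers are exact.

A round has $L$ steps. In step $i$, split the active space into $2^{i-1}$ summands according to the first $i-1$ bits. Apply Lemma 8.2 within each summand, with separate ancillas. Taking direct sums, with the identity on the reserve, this requires two producer calls. Every operation commutes with permutations, so the height remains at most $\ell$.

Step $i$ commutes with measuring which summand each register occupies, so for the analysis we may condition on those labels. The registers sharing a label still have height at most $\ell$, because their antisymmetrizers commute with the conditioning. If $\Lambda\ge2^L/\zeta$, Lemma 8.2 applies to them. Thus, given that a register is active, its $i$th bit becomes zero with probability at least $\frac12+\beta$. Later steps of the round preserve this bit.

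Call an active color *favored* if at least a fraction $\frac12+\frac\beta2$ of its first $L$ bits are zero. The expected fraction is at least $\frac12+\beta$. Hence an active register ends the round in a favored color with probability at least $\beta/2$. By Hoeffding's inequality there are at most $Re^{-\beta^2L/2}$ favored colors. End the round by exchanging them, in every register, with reserve colors that have not yet been used.

After $m=O(\log(t/\delta))$ rounds, the probability that any register is active is at most $t(1-\beta/2)^m\le\delta^2/4$. Choose $L=O(\log m)$ so that $me^{-\beta^2L/2}\le1/2$. At most $R/2$ reserve colors are used, and $2^L=\operatorname{polylog}(t/\delta)$.

Let $\mathcal K$ be this ideal circuit followed by projection of every register onto the first $R/2$ reserve colors. Producers with error $\delta/(4mL)$ give the required approximation. ∎

The biased bit comes from a correlation between each register and the pointer.

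**Lemma 8.3 (Correlation with the pointer).** *Let $h=1/10$. There are absolute constants $c,\zeta,\eta>0$ such that the following holds for $z=-3+i\eta$ and $f(x)=-\eta\operatorname{Re}(x-z)^{-1}$. If a unit vector $\psi$ on $t\le\zeta R^2$ registers has height at most $\zeta R$, then in the state $W(\Omega\otimes\psi)$,*

$$\big\langle f(P)^{(j)}-\operatorname{tr}f(P)\big\rangle\ge c\qquad\text{for every }j.$$

*Proof of Lemma 8.2.* Apply $W$ and Fourier transform the pointer. Put $Y=f(P)-\operatorname{tr}f(P)\,I$. Since $|f|\le1/2$, we have $\|Y\|\le1$.

Let $D$ be a uniformly random nonidentity Pauli matrix with a uniform sign, with its label held in superposition. Let $C_D$ be a Clifford unitary that conjugates $D$ to $\sigma_z$ on the first qubit. Apply $C_D\,e^{-\xi[Y,D]}$ to every register, where $\xi=c/8$.

The expectation of $\sigma_z$ afterwards is the expectation beforehand of

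$$e^{\xi[Y,D]}De^{-\xi[Y,D]}=D+2\xi(Y-DYD)+E,\qquad\|E\|\le8\xi^2.$$

We have $\mathbb ED=0$ and $\mathbb E\,DYD=-Y/(R^2-1)$. By Lemma 8.3, the expectation is at least $2\xi c-8\xi^2=c^2/8$. After discretization by Lemma 4.5, we may take $\beta=c^2/20$. Fact 4.1 computes all the matrices involved. ∎

To prove Lemma 8.3, we isolate one register. Consider registers $0,1,\dots,t$, and let $\mathcal H$ be the space of vectors in which registers $1,\dots,t$ have height at most $\ell$, where $\ell\ge1$. Set

$$J=\frac1R\sum_{j=1}^t(0\,j),\qquad\theta=\Big(\frac t{R^2}+\frac\ell R\Big)^{1/2}.$$

By Fact 4.2, $J$ preserves $\mathcal H$ and $J\succeq-\ell/R$ there. If register $0$ is maximally mixed and independent of the other registers, then $\langle J\rangle=t/R^2$. For $\theta\le1$, Markov's inequality for $J+\ell/R$ then gives

$$\Pr[\,|J|>\theta\,]\le\theta.\tag{8}$$

From now on $X,P,A,U$ act on register $0$, while $W$ couples registers $1,\dots,t$. Equations (2) and (3) give

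$$W^\dagger PW=T:=P+4hAJA^\dagger.$$

The limiting model acts on the Hilbert space with orthonormal basis $e_0,e_1,\dots$. Let $\mathsf se_k=e_{k+1}$ and $\mathsf e=e_0e_0^\dagger$. For real $y$, define

$$\mathsf x=\mathsf s+\mathsf s^\dagger,\quad\mathsf p=i(\mathsf s-\mathsf s^\dagger),\quad\mathsf a=(I-ih\mathsf x)^{-1},\quad\mathsf u=2\mathsf a-I,\quad\mathsf t_y=\mathsf p+4hy\,\mathsf a\mathsf e\mathsf a^\dagger.$$

**Lemma 8.4 (Rank-one limit).** *Fix $h$ and $z\notin\mathbb R$. Let $(Q,\mathsf q)$ be either $(I,I)$ or $(U,\mathsf u)$, and put $g_{\mathsf q}(y)=\langle\mathsf qe_0,(\mathsf t_y-z)^{-1}\mathsf qe_0\rangle$. As $\theta\to0$, uniformly over unit vectors $\phi\in\mathcal H$,*

$$\big\langle Q(\Omega\otimes\phi),(T-z)^{-1}Q(\Omega\otimes\phi)\big\rangle=\langle\phi,g_{\mathsf q}(J)\phi\rangle+o(1).$$

No upper bound on $J$ is assumed.

*Proof of Lemma 8.3.* To compute $\langle\operatorname{tr}(P-z)^{-1}\rangle$, append a maximally mixed register $0$ that is not coupled to the pointer. The function $g_I$ is bounded and continuous, so Lemma 8.4 and (8) give $g_I(0)+o(1)$.

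To compute the expectation of $(P-z)^{-1}$ on register $j$, rename that register $0$. Lemma 8.4 gives $\langle\psi,g_{\mathsf u}(J)\psi\rangle+o(1)$. It therefore suffices to find $\eta$ such that

$$\operatorname{Re}\big(g_{\mathsf u}(y)-g_I(0)\big)\le-10^{-3}\qquad\text{for all }y\ge-\tfrac12.\tag{9}$$

We can then take $c=\eta/2000$ and $\zeta$ sufficiently small.

From $[\mathsf x,\mathsf p]=2i\mathsf e$ we obtain $[\mathsf p,\mathsf a]=2h\,\mathsf a\mathsf e\mathsf a$. Since $\mathsf u^\dagger\mathsf a=\mathsf a^\dagger$, it follows that

$$\mathsf u^\dagger\mathsf t_y\mathsf u=\mathsf p+4h(1+y)\,vv^\dagger,\qquad v=\mathsf a^\dagger e_0.$$

With $\mathsf g=(\mathsf p-z)^{-1}$, the Sherman–Morrison formula gives

$$g_{\mathsf u}(y)-g_I(0)=-\frac{\langle e_0,\mathsf gv\rangle\langle v,\mathsf ge_0\rangle}{\sigma+\langle v,\mathsf gv\rangle},\qquad\sigma=\frac1{4h(1+y)}\in[0,5].$$

At $z=-3$ we have $I/5\preceq\mathsf g\preceq I$. Also $\|v\|\le1$ and $\|v-e_0\|\le h=1/10$. The numerator is then at least $1/100$, and the denominator lies in $[0.16,6]$. The expression is at most $-1/600$. It is continuous in $z$ near $-3$, uniformly in $\sigma\in[0,5]$, which proves (9) for small $\eta$. ∎

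*Proof of Lemma 8.4.* We embed the limiting model approximately and then transfer the solution of its resolvent equation.

**Creation operators.** Let $Z=R^{-1/2}\sum_ba_b^\dagger F_b$, so that $X=Z+Z^\dagger$ and $P=i(Z-Z^\dagger)$. By (2), the map $V=R^{-1/2}\sum_bF_b\otimes|b\rangle$ is an isometry. On the pointer states with $N$ quanta, $ZZ^\dagger$ is a sum of $N$ copies of the projector $VV^\dagger$. Hence $X$ and $P$ are bounded on every fixed occupation sector, uniformly in $R$.

Define $\iota_k\phi=Z^k(\Omega\otimes\phi)$. Different values of $k$ give orthogonal ranges. We have $Z\iota_k=\iota_{k+1}$ and $Z^\dagger\iota_0=0$. For $k\ge1$, (2) gives

$$Z^\dagger\iota_k\phi=\sum_{m=0}^{k-1}\operatorname{tr}(Z^m)\,Z^{k-1-m}(\Omega\otimes\phi).$$

Vacuum inner products of polynomials in creation operators equal $L^2$ inner products of the same polynomials in independent standard complex Gaussians. Under this identification, $Z$ is a Ginibre matrix with entries of variance $1/R$. Each moment of its norm is bounded uniformly in $R$.

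For $m\ge1$, $\operatorname{tr}Z^m$ has mean zero by phase invariance and variance $O(R^{-2})$ by the Gaussian Poincaré inequality. Since $|\operatorname{tr}Z^m|\le\|Z\|^m$, Cauchy–Schwarz shows that the terms with $m\ge1$ tend to zero. Thus, for fixed $k\ge1$ and in operator norm,

$$Z^\dagger\iota_k=\iota_{k-1}+o(1),\qquad\iota_k^\dagger\iota_k=I+o(1).$$

The second relation follows from the first by induction.

**The action of $J$.** Fix $k\ge1$. Applying $\iota_k$ and tracing out the pointer acts on register $0$ by $M\mapsto\mathbb E\,Z^kM(Z^\dagger)^k$. This map commutes with unitary conjugation, so it has the form $M\mapsto\mu M+\mu'\operatorname{tr}(M)I$. Evaluating it at $I$, and taking its trace as a linear map, gives

$$\mu+\mu'=O(1),\qquad\mu+\mu'/R^2=\mathbb E|\operatorname{tr}Z^k|^2=o(1).$$

Hence $\mu=o(1)$ and $\mu'=O(1)$. Let $\Pi$ be the spectral projector for $|J|\le\theta$. By (8), $\|(I-\Pi)\iota_k\|^2\le|\mu|+|\mu'|\theta=o(1)$.

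Define $\iota(e_0\otimes\phi)=\iota_0\phi$, and $\iota(e_k\otimes\phi)=\Pi\iota_k\phi$ for $k\ge1$. The projector $\Pi$ preserves pointer occupation. Therefore, on any fixed finite set of levels $k$,

$$\iota^\dagger\iota=I+o(1),\quad X\iota=\iota\mathsf x+o(1),\quad P\iota=\iota\mathsf p+o(1),\quad J\iota=\iota(\mathsf e\otimes J)+o(1).\tag{10}$$

The last relation is exact on level zero, and on the other levels it follows from $\|J\Pi\|\le\theta$. The bounds on occupation sectors extend the middle two relations to any fixed polynomial in $X$ and $P$.

**The resolvent equation.** Put $C=I-ihX=A^{-1}$ and $B=C(P-z)C^\dagger$. Then

$$(T-z)C^\dagger=A(B+4hJ).\tag{11}$$

Define $\mathsf c$ and $\mathsf b$ in the same way from $\mathsf x$ and $\mathsf p$. Both are bounded with bounded inverses. The product $CQ$ is $I-ihX$ or $I+ihX$, and likewise for $\mathsf c\mathsf q$. Let $\mathsf t_J=\mathsf p+4h\,\mathsf a\mathsf e\mathsf a^\dagger\otimes J$ and

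$$\chi=\mathsf a^\dagger(\mathsf t_J-z)^{-1}(\mathsf qe_0\otimes\phi).$$

Then $\|\chi\|\le1/|\operatorname{Im}z|$ and

$$(\mathsf b+4h\,\mathsf e\otimes J)\chi=\mathsf c\mathsf qe_0\otimes\phi.\tag{12}$$

The term containing $J$ has the form $e_0\otimes\phi'$. The other two terms are bounded, so $\|\phi'\|=O(1)$. Hence

$$\chi=\mathsf b^{-1}\mathsf c\mathsf qe_0\otimes\phi-\mathsf b^{-1}e_0\otimes\phi'.$$

The first tensor factors are two fixed vectors. The truncation $\chi_N$ to levels at most $N$ therefore satisfies $\|\chi-\chi_N\|\le\tau_N$, where $\tau_N\to0$ independently of $R$, $J$, and $\phi$. Truncation does not change the term containing $J$ in (12).

For fixed $N$, equations (10)–(12) now give

$$(T-z)C^\dagger\iota\chi_N=Q(\Omega\otimes\phi)+O(\tau_N)+o(1).$$

The operator $T$ is self-adjoint, so its resolvent has norm at most $1/|\operatorname{Im}z|$. Up to $O(\tau_N)+o(1)$, the left-hand side in the lemma thus equals $\langle CQ(\Omega\otimes\phi),\iota\chi_N\rangle$. By (10), and with an error of the same form, this equals

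$$\langle\mathsf c\mathsf qe_0\otimes\phi,\chi\rangle=\langle\phi,g_{\mathsf q}(J)\phi\rangle.$$

Let $\theta\to0$ and then $N\to\infty$. ∎
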